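# Nearly Saturated Experiment Design on Gaussian Data: The Optimum and a Polynomial Gap for Greedy and Stable Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Optimal Experiment Design Problem with $n$ parameters, a budget of $N=n+r$ experiments, and $m\sim\alpha n$ candidates with independent standard Gaussian entries, where $\alpha>1$ is fixed. The criteria are the matrix means built on $\operatorname{Tr}(X^{-p})$ with $p>1/2$, which include the A- and E-criterion. We determine the optimal value up to constant factors for all $n\le N\le m$. For $N=n$, the E-optimal value converges in probability to $2\alpha\log\alpha-2(\alpha-1)\log(\alpha-1)$. We also determine, up to constant factors, the best value that greedy (adaptive priority) algorithms can reach. For $N=n$, the best of them loses a factor of order $\sqrt n/\log n$ under the A-criterion and $n/\log^2 n$ under the E-criterion. A similar barrier holds for algorithms that are stable under resampling columns of the data, including normalized low-degree polynomials whose output lies close to a design. The barriers concern these classes, and not all polynomial-time algorithms.

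## 1 Introduction

In the *Optimal Experiment Design Problem (OEDP)*, the rows $\mathbf v_1,\dots,\mathbf v_m\in\mathbb R^n$ of a matrix $A$ describe candidate experiments for a linear model. We may run $N$ of them. A design $\mathbf x\in\mathbb N_0^m$ records how often each is run, and it is judged by a function of the information matrix $X(\mathbf x)=A^\top\operatorname{diag}(\mathbf x)A$.

Hendrych, Besançon and Pokutta (2023) solve OEDP by branch-and-bound under the D-criterion, the A-criterion and the *Generalized-Trace-Inverse (GTI)* criteria $\operatorname{Tr}(X^{-p})$. Their test instances are random, with $N=\lfloor 1.5n\rfloor$ when there is no prior information. They report that the A-criterion is mostly harder than the D-criterion, and that on independent data the optimal design appears early in the search. This raises two questions. How good is the optimal design of a random instance? And can fast methods find a design of comparable quality?

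We answer the first question for Gaussian data and $p>1/2$, and the second for two broad classes of methods. Both answers depend on the *surplus* $r=N-n$. Up to constant factors, an optimal design is as good as a blindly chosen design with surplus $r+\sqrt n$. The best greedy algorithm only matches a blindly chosen design with surplus $r+\log n$. For $N=1.5n$ the two are of the same order. For nearly saturated designs, meaning $r\le n^{1/2-\delta}$ with fixed $\delta>0$, they differ by a power of $n$.

Section 2 states the model, Section 3 determines the optimal value, and Section 4 treats the algorithms.

### 1.1 Related work

Worst-case guarantees for OEDP mostly come from rounding the continuous relaxation. With repetitions allowed, Nikolov et al. (2022) obtain the factor $N/(N-n+1)$ for the A-criterion. Lau et al. (2023) treat $p\ge1$ with large budgets. For the E-criterion with $N=n$, Lau et al. (2024) obtain the factor $O(n^2)$. They note that the best known integrality gap is $n$, and ask to close this difference.

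The case $N=n$ is also the problem of selecting a well-conditioned square submatrix. Goreinov et al. (1997) showed that every real $m\times n$ matrix with orthonormal columns has an $n\times n$ submatrix whose inverse has norm at most $\sqrt{n(m-n)+1}$, and they conjectured the bound $\sqrt m$. The small singular values of a single Gaussian matrix are described by Edelman (1988) and Szarek (1991). Shmalo (2026) studies the worst-conditioned square submatrix of a tall Gaussian matrix. We know of no earlier determination of the best-conditioned one.

Gaps between optima and algorithms have been studied for other random problems, such as the largest average submatrix (Gamarnik and Li, 2018). Our greedy algorithms are the adaptive priority algorithms of Borodin et al. (2003). Stability as a barrier for low-degree polynomials is due to Gamarnik et al. (2024). The idea of resampling the instance and excluding all solutions near the old output is taken from Huang and Sellke (2025) and Mallarapu and Sellke (2025). Here it has to be applied on many scales at once. Our existence proof is a second-moment argument with a conditioning step in the spirit of Robinson and Wormald (1994).

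### 1.2 Contribution

All results concern standard Gaussian data with $m/n\to\alpha>1$ and a fixed $p\in(1/2,\infty]$.

**The optimal value.** First, we find the order of the optimum for all $n\le N\le m$, and its exact limit for the E-criterion with $N=n$ (Theorem 1). The proof also shows that the conjecture of Goreinov et al. holds with high probability for uniformly random matrices of fixed aspect ratio (Corollary 1).

**The threshold for greedy algorithms.** Second, we show that the best efficiency of a greedy algorithm, relative to the integer optimum, has order
$$\left(\frac{r+\log n}{r+\sqrt n}\right)^{2-1/p}.$$
The upper bound allows unlimited computation (Theorem 2). A polynomial-time algorithm attains it (Theorem 4).

**A barrier for stable algorithms.** Finally, we bound the quality of all designs near the output of a stable algorithm (Theorem 3). For $r=o(\sqrt n)$, it implies that normalized polynomials of degree $o(\sqrt n/\log n)$ stay far from every design of constant efficiency.

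### 1.3 Notation

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in increasing order. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The submatrix of $A$ with rows in $S$ is $A_S$. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. Logarithms are natural.

The positive constants $c,C$ may change from line to line. They depend only on $\alpha$, $p$ and any other parameters declared fixed. We always take $n$ sufficiently large, and *with high probability (w.h.p.)* means with probability tending to one.

## 2 The optimal experiment design problem on Gaussian data

Let $A\in\mathbb R^{m\times n}$ be standard Gaussian, with $m/n\to\alpha>1$. Let $n\le N\le m$ and $r=N-n$. A *design* is a vector $\mathbf x\in\mathbb N_0^m$ with $\sum_i x_i=N$ and $\mathbf x\le\mathbf u$. The bounds $u_i\ge1$ are arbitrary, so the results hold with and without repetitions.

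**Definition 1 (Matrix mean).** For $0<p<\infty$, let
$$\Phi_p(\mathbf x)=\left(\tfrac1n\operatorname{Tr}X(\mathbf x)^{-p}\right)^{-1/p},\qquad \Phi_\infty(\mathbf x)=\lambda_1(X(\mathbf x)),$$
with value $0$ if $X(\mathbf x)$ is singular. Let $\mathrm{OPT}_p$ be the maximum of $\Phi_p$ over all designs. The *efficiency* of $\mathbf x$ is $\Phi_p(\mathbf x)/\mathrm{OPT}_p$.

Maximizing $\Phi_p$ is the GTI-Optimal Problem. The A-criterion is $p=1$ and the E-criterion is $p=\infty$. Unless stated otherwise, $p\in(1/2,\infty]$ is fixed. We express all values on the scale
$$\Lambda_p(s)=n\,(s/n)^{2-1/p}.$$
In particular, $\Lambda_1(s)=s$ and $\Lambda_\infty(s)=s^2/n$.

### 2.1 Facts about Gaussian matrices

Let $\Gamma\in\mathbb R^{a\times b}$ be standard Gaussian and $t>0$. We use the following known results.

**(G1)** If $F$ is $\ell$-Lipschitz for the Frobenius norm, then $\mathbb P(F(\Gamma)\le\mathbb EF(\Gamma)-t)\le e^{-t^2/(2\ell^2)}$.

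**(G2)** For a fixed matrix $R$, we have $\mathbb P(\|R\Gamma\|>\|R\|_F+\|R\|(\sqrt b+t))\le e^{-t^2/2}$. If $a\ge b$, then $\mathbb P(\sigma_1(\Gamma)<\sqrt a-\sqrt b-t)\le e^{-t^2/2}$. For (G1) and (G2), see Davidson and Szarek (2001) and Halko et al. (2011, Section 10).

**(G3)** If $a\ge b\ge i$, then
$$\mathbb P\left(\sigma_i(\Gamma)\le t\,\frac{a-b+i}{e\sqrt a}\right)\le t^{a-b+i}.$$
The case $i=1$ is due to Chen and Dongarra (2005); see Halko et al. (2011, Proposition A.3). The general case follows by deleting $i-1$ columns and interlacing. Taking $t=1/2$ and summing shows that, whenever $a-b+i_0\to\infty$, w.h.p.
$$\sigma_i(\Gamma)^2\ge\frac{(a-b+i)^2}{4e^2a}\qquad\text{for all }i\ge i_0.\tag{1}$$

**(G4)** For $d\ge k$, the Wishart law $\mathcal W(k,d)$ is the law of $W=\Gamma\Gamma^\top$ with $\Gamma\in\mathbb R^{k\times d}$. Its density is proportional to $\det(W)^{(d-k-1)/2}e^{-\operatorname{Tr}W/2}$, and $\mathbb E\operatorname{Tr}W^{-1}=k/(d-k-1)$ for $d\ge k+2$ (Muirhead, 1982). If $k/d\to\beta\in(0,1)$, then $d\operatorname{Tr}W^{-2}\to\beta/(1-\beta)^3$ in probability, by the law of Marchenko and Pastur (1967) and (G2).

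### 2.2 The relaxation and the blind design

**Lemma 1.**

(a) With probability $1-e^{-cn}$, the optimal value of the continuous relaxation lies in $[cn,Cn]$. In particular, $\mathrm{OPT}_p\le Cn$.

(b) If $r\ge\log n$, the design consisting of the first $N$ experiments has $\Phi_p\ge c\Lambda_p(r)$ w.h.p.

*Proof.* Every fractional design satisfies $\Phi_p(\mathbf x)\le\operatorname{Tr}X(\mathbf x)/n\le N\|A\|^2/n$. The uniform one has $\Phi_p\ge(N/m)\sigma_1(A)^2$. Thus (a) follows from (G2).

For (b), inequality (1) gives $\lambda_i(X)\ge c(r+i)^2/n$ for all $i$. This settles $p=\infty$. For finite $p>1/2$, summation yields $\operatorname{Tr}X^{-p}\le Cn^pr^{1-2p}$. ∎

## 3 Properties of the problem and the optimal value

Let $h(\alpha)=\alpha\log\alpha-(\alpha-1)\log(\alpha-1)$, so that $\binom mn=e^{(h(\alpha)+o(1))n}$.

**Theorem 1.** In the Gaussian model of Section 2, with $p\in(1/2,\infty]$, w.h.p.
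$$c\,\Lambda_p(r+\sqrt n)\le\mathrm{OPT}_p\le C\,\Lambda_p(r+\sqrt n).$$
If $N=n$, then $\mathrm{OPT}_\infty=\max_{|S|=n}\sigma_1(A_S)^2$ converges to $2h(\alpha)$ in probability.

Section 3.1 develops the tool behind the upper bound and both barriers. Section 3.2 prepares the existence proof.

### 3.1 Persistence of small eigenvalues

Build an $n\times n$ matrix $M$ column by column. Let $M_k$ consist of its first $n-k$ columns, and let $V_k=(M_k^\top M_k)^{-1}$. In our applications all these inverses exist almost surely.

For Gaussian columns, $1+\operatorname{Tr}V_k\approx n/k$. We show that the lower bound in this relation passes from one scale of $k$ to the next, except with probability exponentially small in $k^2$. To obtain so small a probability, the trace has to be trimmed.

For $V\succcurlyeq0$ and $\theta>0$, let
$$T_\theta(V)=\sum_i\min\{\lambda_i(V),\theta\}=\max\{\operatorname{Tr}U: 0\preccurlyeq U\preccurlyeq V,\ \|U\|\le\theta\}.$$
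The second expression shows that
$$T_{\theta+\theta'}(V+V')\ge T_\theta(V)+T_{\theta'}(V').\tag{2}$$
Define
$$\theta_k=10^6\,\frac n{k^2},\qquad b_k=\min\left\{1,\ \frac kn\bigl(1+T_{\theta_k}(V_k)\bigr)\right\}.$$
The matrix $V_n$ is empty, so $b_n=1$.

*Step $k$* appends $j=\lceil k/100\rceil$ columns and leads to $k'=k-j$. Write $V_{k'}=(V_k\oplus0)+\Delta_k$. By block inversion, $\Delta_k$ is positive semi-definite of rank $j$.

**Lemma 2.** Let $k\le n$ exceed a large absolute constant, and let $1/k\le\varepsilon\le1$. Fix any $M_k$ of full column rank and append $j$ independent standard Gaussian columns. With probability at least $1-2e^{-c\varepsilon^2k^2}$,
$$T_{\theta_k/50}(\Delta_k)\ge(b_k-\varepsilon)\left(\frac n{k'}-\frac nk\right).\tag{3}$$
Moreover, (3) implies $b_{k'}\ge b_k-\varepsilon$.

*Proof.* We drop the index $k$ from $V,\Delta,\theta$ and $b$. Since $\theta_{k'}\ge\theta+\theta/50$, inequalities (2) and (3) give
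$$1+T_{\theta_{k'}}(V_{k'})\ge b\,\frac nk+(b-\varepsilon)\left(\frac n{k'}-\frac nk\right)\ge(b-\varepsilon)\frac n{k'}.$$
This is the last claim.

To prove (3), let $Y\in\mathbb R^{n\times j}$ contain the new columns. The matrix $M_kV^{1/2}$ has orthonormal columns, so $\Gamma=V^{1/2}M_k^\top Y$ is standard Gaussian. The coordinates of $Y$ in the orthogonal complement of the range of $M_k$ form an independent standard Gaussian matrix $\Gamma'\in\mathbb R^{k\times j}$. With $Z=\Gamma'^\top\Gamma'$, block inversion gives
$$\Delta=\begin{pmatrix}V^{1/2}\Gamma\\-I\end{pmatrix}Z^{-1}\begin{pmatrix}V^{1/2}\Gamma\\-I\end{pmatrix}^{\!\top}.$$
The nonzero eigenvalues of $\Delta$ are therefore those of $Z^{-1}(I+\Gamma^\top V\Gamma)$.

Since $1\le bn/k\le1+T_\theta(V)$, we can choose $0\preccurlyeq U\preccurlyeq V$ with $\|U\|\le\theta$ and $1+\operatorname{Tr}U=bn/k$. Let $Z_*\succcurlyeq Z$ arise from $Z$ by raising all eigenvalues below $3k/4$ to $3k/4$. Replacing $V$ by $U$ and $Z$ by $Z_*$ can only decrease the eigenvalues above. Hence
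$$T_{\theta/50}(\Delta)\ge F:=\sum_{i=1}^j\min\{\sigma_i(H)^2,\theta/50\},\qquad H=\begin{pmatrix}U^{1/2}\Gamma\\I\end{pmatrix}Z_*^{-1/2}.$$

We first condition on $\Gamma'$. Then $\mathbb E_\Gamma\|H\|_F^2=(bn/k)\operatorname{Tr}Z_*^{-1}$. By (G2), except with probability $e^{-j/200}$,
$$\|H\|^2\le\frac{\bigl(\sqrt{1+\operatorname{Tr}U}+1.1\sqrt{\theta j}\bigr)^2}{3k/4}\le\frac43\left(10^{-3}+\frac{1.1}{\sqrt{99}}\right)^2\theta<\frac\theta{50}.$$
Here we used $1+\operatorname{Tr}U\le10^{-6}\theta k$ and $j\le k/99$. On this event, $F=\|H\|_F^2$.

The variable $\|H\|_F^2$ is a nonnegative constant plus a nonnegative combination of squared Gaussians. Its second moment is thus at most three times its squared mean, and Cauchy–Schwarz yields
$$\mathbb E_\Gamma F\ge(1-2e^{-j/400})\,\frac{bn}k\operatorname{Tr}Z_*^{-1}.$$
The vector of singular values is 1-Lipschitz for the Frobenius norm. So $F$ is Lipschitz in $\Gamma$ with constant $2\sqrt{\theta j/50}\cdot\sqrt{4\theta/(3k)}\le\theta$. By (G1), except with probability $e^{-c\varepsilon^2k^2}$,
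$$F\ge\mathbb E_\Gamma F-\frac{\varepsilon n}{400k}.$$

It remains to bound $\operatorname{Tr}Z_*^{-1}$. It is Lipschitz in $\Gamma'$ with constant $2\sqrt j\,(3k/4)^{-3/2}\le1/k$. By (G2), $Z_*=Z$ except with probability $e^{-ck}$. By (G3), $\mathbb E(\operatorname{Tr}Z^{-1})^2\le C$. Cauchy–Schwarz and (G4) then give $\mathbb E\operatorname{Tr}Z_*^{-1}\ge j/k'-Ce^{-ck}$. By (G1), except with probability $e^{-c\varepsilon^2k^2}$,
$$\operatorname{Tr}Z_*^{-1}\ge\frac j{k'}-Ce^{-ck}-\frac\varepsilon{400}.$$

Combining the last three displays, we find
$$F\ge\frac nk\left(b\,\frac j{k'}-\frac\varepsilon{200}-Ce^{-ck}\right)\ge(b-\varepsilon)\,\frac nk\,\frac j{k'},$$
because $j/k'\ge1/100$, $\varepsilon\ge1/k$ and $k$ is large. This is (3). ∎

We now chain the steps $n,n',n'',\dots$. Given a *level* $s$ with $\log n\le s\le n$, let $\mathcal K_s$ be the set of terms of this sequence that are at least $s$. We say that $M$ *passes* step $k\in\mathcal K_s$ if (3) holds with
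$$\varepsilon=\varepsilon_k:=10^{-3}(s/k)^{1/4}.$$

**Lemma 3.** There are absolute constants $c_1,C_1>0$ with the following properties.

(a) For any fixed $M_k$ of full column rank and independent standard Gaussian new columns, step $k\in\mathcal K_s$ fails with probability at most $\exp(-c_1s^{1/2}k^{3/2})$.

(b) Let $s\ge C_1r$, and let $S$ be a set of $n$ experiments in the support of a design $\mathbf x$. Let $M$ be $A_S$ or $A_S^\top$, with columns in any order. If $M$ passes all steps in $\mathcal K_s$, then $\Phi_p(\mathbf x)\le C\Lambda_p(s)$.

*Proof.* Part (a) follows from Lemma 2.

For (b), consecutive steps satisfy $k'\le0.99k$. Hence
$$\sum_{k\in\mathcal K_s}\varepsilon_k\le10^{-3}\sum_{i\ge0}0.99^{i/4}<\tfrac12.$$
Let $k$ be the last step, so that $s\le k\le2s$. By Lemma 2 we have $b_k-\varepsilon_k\ge1/2$, and (3) gives $T_{\theta_k/50}(\Delta_k)\ge jn/(2k^2)$.

The matrix $\Delta_k$ has rank $j$, so its eigenvalues below $n/(4k^2)$ contribute at most $jn/(4k^2)$ to this trimmed trace. Each remaining eigenvalue contributes at most $2\cdot10^4n/k^2$. Thus at least $10^{-7}s$ eigenvalues of $\Delta_k$, and hence of $V_{k'}\succcurlyeq\Delta_k$, are at least $n/(4k^2)$.

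Since $V_{k'}^{-1}$ is a principal submatrix of $M^\top M$, interlacing shows that $A_S^\top A_S$ has at least $10^{-7}s$ eigenvalues of size at most $16s^2/n$. The matrix $X(\mathbf x)-A_S^\top A_S$ has rank at most $r$. With $C_1=2\cdot10^7$, at least $s/C_1$ eigenvalues of $X(\mathbf x)$ are therefore at most $16s^2/n$. It follows that
$$\Phi_p(\mathbf x)\le(C_1n/s)^{1/p}\cdot16s^2/n=C\Lambda_p(s).\qquad∎$$

If a level chosen below exceeds $n$, the bound $\Phi_p\le C\Lambda_p(s)$ already follows from Lemma 1(a). We may therefore always assume $s\le n$.

### 3.2 Shifted Wishart matrices

To find good designs, we reweight the data so that one information matrix is shifted by $\tau I$. By (G4), the density of $W+\tau I$ relative to that of $W\sim\mathcal W(k,d)$ is
$$f^\tau_{k,d}(W)=e^{k\tau/2}\det(I-\tau W^{-1})^{(d-k-1)/2}\,\mathbf 1\{W\succ\tau I\}.\tag{4}$$
This change of variables is classical in the study of the smallest eigenvalue (Edelman, 1988). Note that $f^\tau_{k,d}\le e^{k\tau/2}$ when $k<d$.

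**Lemma 4.** Fix $\tau,\delta>0$, let $d\to\infty$, and let $f=f^\tau_{k,d}(W)$ with $W\sim\mathcal W(k,d)$.

(a) We have $\mathbb Ef^3\le C$, uniformly for $k\le(1-\delta)d$.

(b) If $k/d\to\beta\in(0,1)$, then
$$\mathbb Ef^2\to\chi(\beta):=\exp\left(\frac{\tau^2\beta}{2(1-\beta)^2}\right).$$
Moreover, $\limsup_d\mathbb P(f\le\eta)\to0$ as $\eta\to0$.

*Proof.* In both parts we may assume $k\le(1-\delta)d$. By (G3), there is a constant $a>0$ such that the event $\mathcal G=\{\lambda_1(W)\ge ad\}$ fails with probability at most $e^{-2d\tau}$. Since $f\le e^{d\tau/2}$, its complement contributes $o(1)$ to $\mathbb Ef^2$ and $\mathbb Ef^3$.

Put
$$Y=(d-k-1)\operatorname{Tr}W^{-1}-k,\qquad Q=(d-k-1)\operatorname{Tr}W^{-2}.$$
On $\mathcal G$ we have $Q\le a^{-2}$. Expanding the logarithm of (4) gives, on $\mathcal G$ and for $t\in\{\tau,2\tau,3\tau\}$,
$$\log f^t_{k,d}=-tY/2-t^2Q/4+O(1/d).\tag{5}$$
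Thus $f^3\le Cf^{3\tau}_{k,d}$ on $\mathcal G$. As $\mathbb Ef^{3\tau}_{k,d}=1$, part (a) follows.

Likewise, $f^2=f^{2\tau}_{k,d}\,e^{\tau^2Q/2+O(1/d)}$ on $\mathcal G$. Up to $o(1)$, the moment $\mathbb Ef^2$ is therefore the expectation of the bounded function $e^{\tau^2Q/2}\mathbf 1_{\mathcal G}$ evaluated at $W+2\tau I$. On $\mathcal G$ this shift changes $Q$ by a factor $1+O(1/d)$. By (G4), $Q\to\beta/(1-\beta)^2$ in probability, which gives the limit $\chi(\beta)$.

Finally, (5) and $\mathbb Ef=1$ give $\mathbb E[e^{-\tau Y/2}\mathbf 1_{\mathcal G}]\le C$. Together with $Y\ge-k$, this bounds the mean of the negative part of $Y$. Since $\mathbb EY=0$ by (G4), we get $\mathbb E|Y|\le C$. The last claim follows from (5) and Markov's inequality. ∎

For a set $S$ of $n$ experiments, define the weight
$$w_S=f^\tau_{n,n}(A_SA_S^\top)=f^\tau_{n,n}(A_S^\top A_S).$$
The two expressions agree because (4) depends only on the spectrum. Let $\mathbb P_S$ be the law with density $w_S$ relative to the law of $A$. Under $\mathbb P_S$, each of $A_SA_S^\top-\tau I$ and $A_S^\top A_S-\tau I$ has law $\mathcal W(n,n)$. The rows outside $S$ remain standard Gaussian and independent of $A_S$.

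**Lemma 5.** For $J\subset S$ with $|J|=k$,
$$\mathbb E[w_S\mid A_J]=f^\tau_{k,n}(A_JA_J^\top),\qquad \mathbb E[w_S\mid A^\top A]=f^\tau_{n,m}(A^\top A).$$

*Proof.* The first conditional expectation is invariant under $A_J\mapsto A_JO$ for orthogonal $O$, so it is a function of $A_JA_J^\top$. It is thus the density of this Gram matrix under $\mathbb P_S$, relative to its original law. Under $\mathbb P_S$, the matrix $A_JA_J^\top-\tau I$ is a principal block of a $\mathcal W(n,n)$ matrix and has law $\mathcal W(k,n)$. This proves the first identity.

For the second, note that under $\mathbb P_S$ the matrix
$$A^\top A-\tau I=(A_S^\top A_S-\tau I)+A_{S^c}^\top A_{S^c}$$
has law $\mathcal W(n,m)$. ∎

Two random sets of $n$ experiments share $k\approx n/\alpha$ elements. The two ratios $k/n$ and $n/m$ in Lemma 5 then have the same limit. This coincidence is what makes the second-moment argument sharp.

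### 3.3 Existence of good designs

**Lemma 6.** Fix $0<\tau<2h(\alpha)$. W.h.p. there is a set $S$ of $n$ experiments for which $W=A_S^\top A_S-\tau I$ satisfies
$$\lambda_1(W)\ge n^{-2},\qquad\lambda_i(W)\ge\frac{i^2}{4e^2n}\quad\text{for all }i\ge\log n,\tag{6}$$
and
$$\|A_{S^c}A_S^{-1}\|\le\|A_S^{-1}\|_F+\|A_S^{-1}\|\bigl(\sqrt{m-n}+\log n\bigr).\tag{7}$$

*Proof.* Let $\mathcal E_S$ be the event that (6) and (7) hold. By (G2), (G3) and (1), $\mathbb P_S(\mathcal E_S)\to1$. On $\mathcal E_S$,
$$\log w_S=\frac{n\tau}2+\frac12\sum_i\log\left(1+\frac\tau{\lambda_i(W)}\right)\le\frac{n\tau}2+C\sqrt n.\tag{8}$$
Define
$$\bar w=\binom mn^{-1}\sum_{|S|=n}w_S\mathbf 1_{\mathcal E_S},\qquad w_*=f^\tau_{n,m}(A^\top A),\qquad\chi=\chi(1/\alpha).$$
We show that $\mathbb E(\bar w-w_*)^2\to0$.

By Lemma 4, $\mathbb Ew_*^2\to\chi$. By Lemma 5, $\mathbb E[w_Sw_*]=\mathbb Ew_*^2$ and $\mathbb E[w_Sw_*^2]=\mathbb Ew_*^3\le C$. Cauchy–Schwarz under $\mathbb P_S$ gives $\mathbb E[w_Sw_*\mathbf 1_{\mathcal E_S^c}]\to0$. Hence $\mathbb E[\bar ww_*]\to\chi$.

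Next, $\mathbb E\bar w^2$ is an average over independent uniform sets $S,S'$. Let $k=|S\cap S'|$. If $k=n$, the corresponding term is at most $e^{n\tau/2+C\sqrt n}$ by (8). If $k<n$, the two weights are independent given $A_{S\cap S'}$. Lemma 5 then bounds the term by
$$\mathbb E[w_Sw_{S'}]=\mathbb E(f^\tau_{k,n})^2\le e^{n\tau/2}.$$
The probability of $k>(1-\delta)n$ is at most
$$\binom mn^{-1}\Bigl(\sum_{l\le\delta n}\binom ml\Bigr)^2.$$
Since $\tau/2<h(\alpha)$, these overlaps contribute $o(1)$ for a sufficiently small fixed $\delta$. For the other overlaps, $\mathbb E(f^\tau_{k,n})^2$ is bounded by Lemma 4(a). As $k/n\to1/\alpha$ in probability, Lemma 4(b) gives $\limsup\mathbb E\bar w^2\le\chi$.

Thus $\mathbb E(\bar w-w_*)^2\to0$. For each $\eta>0$,
$$\mathbb P(\bar w=0)\le\mathbb P(w_*\le\eta)+\eta^{-2}\,\mathbb E(\bar w-w_*)^2.$$
Let $n\to\infty$ and then $\eta\to0$. By Lemma 4(b), $\bar w>0$ w.h.p., so some $\mathcal E_S$ occurs. ∎

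*Proof of Theorem 1.* For the upper bound, take $s=\max\{C_1r,C'\sqrt n\}$ with a large constant $C'$. By Lemma 3(a), the probability that some $A_S$ fails some step is at most $n2^me^{-c_1s^2}=o(1)$. Designs supported on fewer than $n$ experiments have value zero, and Lemma 3(b) applies to all others.

For the lower bound, Lemma 1(b) suffices when $r\ge\sqrt n$. Otherwise, take the set $S$ from Lemma 6 with $\tau=h(\alpha)$ and add any $r$ further experiments. The resulting matrix has $\lambda_1(X)\ge\tau$. For finite $p>1/2$, inequality (6) gives
$$\operatorname{Tr}X^{-p}\le\sqrt n\,\tau^{-p}+\sum_{i>\sqrt n}(4e^2n/i^2)^p\le C\sqrt n.\tag{9}$$
In both cases $\Phi_p\ge c\Lambda_p(\sqrt n)$.

Finally, let $N=n$. Lemma 6 gives $\mathrm{OPT}_\infty\ge\tau$ w.h.p. for each $\tau<2h(\alpha)$. Conversely, (4) shows that $w_S\ge e^{n\tau/2}$ whenever $\sigma_1(A_S)^2>\tau$. Since $\mathbb Ew_S=1$,
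$$\mathbb P(\mathrm{OPT}_\infty>\tau)\le\binom mne^{-n\tau/2},$$
which tends to zero for $\tau>2h(\alpha)$. ∎

**Corollary 1.** Let $O$ be uniformly distributed among real $m\times n$ matrices with orthonormal columns, where $m/n\to\alpha>1$. W.h.p. some $n\times n$ submatrix satisfies $\|O_S^{-1}\|\le\sqrt m/2$.

*Proof.* Realize $O$ as $A(A^\top A)^{-1/2}$. Then
$$\|O_S^{-1}\|^2=\|AA_S^{-1}\|^2=1+\|A_{S^c}A_S^{-1}\|^2.$$
For the set in Lemma 6, we have $\|A_S^{-1}\|^2\le1/\tau$, and $\|A_S^{-1}\|_F^2\le C\sqrt n$ as in (9). So (7) gives $\|O_S^{-1}\|^2\le(1+o(1))(m-n)/\tau$. Since
$$h(\alpha)=\log\alpha+(\alpha-1)\log\frac\alpha{\alpha-1}>2\left(1-\frac1\alpha\right),$$
we may choose $\tau>4(1-1/\alpha)$. ∎

## 4 Solution methods and their limits

We have seen that optimal selection is worth about $\sqrt n$ additional experiments. By Lemma 3, avoiding small eigenvalues requires an enormous number of choices at some step. The methods considered next have only $e^{O(k\log n)}$ relevant choices left at step $k$, and this confines their gain to about $\log n$ experiments.

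### 4.1 Greedy algorithms

**Definition 2 (Greedy algorithm).** A *greedy algorithm* works in rounds. In each round, it chooses a measurable score function $g(i,\mathbf v)$, based on the rows examined so far and on internal randomness. The unexamined row with the highest score $g(i,\mathbf v_i)$ is then examined, with ties broken by index. That row is irrevocably accepted or rejected. The output is a design whose support is the set of accepted rows.

There is no limit on computation. The class contains forward selection under any criterion, QR factorization of $A^\top$ with column pivoting, and all online rules. It also contains selection rules based on barrier functions or expected characteristic polynomials when these are run with the known covariance $I$. Scores that use the solution of the continuous relaxation are not covered.

**Theorem 2.** In the Gaussian model of Section 2, with $p\in(1/2,\infty]$, the output $\mathbf x$ of any greedy algorithm satisfies w.h.p.
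$$\Phi_p(\mathbf x)\le C\Lambda_p(r+\log n).$$
The constant does not depend on the algorithm.

*Proof.* Fix the internal randomness. The *history* after $t$ rounds is the list of examined indices and rows. For an unexamined index $i$, let $R_{t,i}$ be the set of vectors $\mathbf v$ such that $(i,\mathbf v)$ would have lost in each of these rounds.

The history constrains the unexamined rows only through the separate conditions $\mathbf v_i\in R_{t,i}$. Given the history, these rows are therefore independent, and $\mathbf v_i$ is a standard Gaussian vector conditioned on $R_{t,i}$.

We claim that w.h.p. all these sets have Gaussian measure at least $m^{-3}$. Fix $t$ and $i$, and run the algorithm with row $i$ barred from winning. This produces a set $\tilde R_{t,i}$ that is independent of $\mathbf v_i$. In the true run, row $i$ is unexamined after $t$ rounds exactly when $\mathbf v_i\in\tilde R_{t,i}$, and in that case $R_{t,i}=\tilde R_{t,i}$. The probability that this happens with a set of measure below $m^{-3}$ is at most $m^{-3}$. A union bound over $t$ and $i$ proves the claim.

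Let $s=\max\{C_1r,(5/c_1+1)\log m\}$. Let the columns of $M$ be the first $n$ accepted rows, in order of acceptance. If fewer than $n$ rows are accepted, then $\Phi_p(\mathbf x)=0$.

For $k\in\mathcal K_s$, condition on the history at the moment when $n-k$ rows have been accepted. Suppose that all current sets $R_{t,i}$ have measure at least $m^{-3}$. The next $j$ accepted rows form one of at most $m^j$ ordered tuples of unexamined rows. Each fixed tuple has density at most $m^{3j}$ relative to a standard Gaussian matrix. By Lemma 3(a), the conditional probability that some tuple fails step $k$ is at most
$$m^{4j}\exp(-c_1s^{1/2}k^{3/2})\le m^{4k}e^{-c_1sk}\le m^{-k}.$$
The sum over $k\in\mathcal K_s$ is $o(1)$. Lemma 3(b) completes the proof. ∎

### 4.2 Stable algorithms

We now allow the algorithm to read all the data, and restrict instead how strongly it reacts to changes. Let $A^{(k)}$ arise from $A$ by resampling a uniformly random set of $k$ columns.

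**Definition 3 (Stability).** A measurable map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^m$ is *$L$-stable* if
$$\mathbb E\|\mathcal A(A)-\mathcal A(A^{(k)})\|^2\le Lk\qquad\text{for all integers }k\text{ with }\log n\le k\le n.$$
The map may use internal randomness, which is shared by the two runs.

**Lemma 7.**

(a) A polynomial map of degree at most $D$ with $\mathbb E\|\mathcal A(A)\|^2\le Kn$ is $2KD$-stable.

(b) A map that is $\ell$-Lipschitz for the Frobenius norm is $(2\ell^2m/n)$-stable.

(c) Consider an exchange algorithm on 0/1 designs that starts from the first $N$ experiments and swaps one experiment at a time. If each swap multiplies $\Phi_p$ by at least $1+\delta$, where $0<\delta\le1$, then the algorithm is $(C/\delta)$-stable.

*Proof.* (a) Expand $\mathcal A$ in Hermite polynomials. Each term involves at most $D$ columns, so it meets the resampled set with probability at most $Dk/n$. By orthogonality, the expected squared difference is at most $2(Dk/n)\,\mathbb E\|\mathcal A(A)\|^2$.

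(b) Apply the Gaussian Poincaré inequality in the resampled columns and average over their choice. This bounds the expected squared difference by $2(k/n)\,\mathbb E\|\nabla\mathcal A\|_F^2\le2(k/n)m\ell^2$.

(c) Along the run, $\Phi_p$ lies between $\sigma_1(A_{\{1,\dots,n\}})^2$ and $\|A\|^2$. By (G2) and (G3), the logarithm of their ratio has mean at most $C\log n$. The expected number of swaps is thus at most $C(\log n)/\delta$. Both runs start from the same design, and $k\ge\log n$. ∎

**Theorem 3.** In the Gaussian model of Section 2, with $p\in(1/2,\infty]$, let $\mathcal A$ be $L$-stable with $L\ge1$, and let $\log n\le s\le\sqrt n$. Except with probability $CL(\log n)/s$, every design $\mathbf x$ with
$$\|\mathbf x-\mathcal A(A)\|^2\le\frac{c\,s^2}{\log(2+n/s^2)}$$
satisfies $\Phi_p(\mathbf x)\le C\Lambda_p(r+s)$.

*Proof.* We work at level $\bar s=\max\{s,C_1r\}$. Order the columns uniformly at random, independently of everything else, and let $A^{(k)}$ resample the last $k$ of them. We may ignore designs supported on fewer than $n$ experiments. For any other design $\mathbf x$, let $M(\mathbf x)$ consist of the first $n$ rows in its support, with the columns in this order.

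For a small constant $c_2$ and $k\in\mathcal K_{\bar s}$, put
$$\rho(y)=\frac{c_2y}{\log(2+n/y)},\qquad y_k=\bar s^{1/2}k^{3/2}\ge s^2.$$
Let $\mathcal B_k$ be the set of designs within squared distance $4\rho(y_k)$ of $\mathcal A(A^{(k)})$.

We first count $\mathcal B_k$. Two of its members differ by an integer vector, whose $\ell_1$-norm is at most its squared Euclidean norm and hence at most $R=16\rho(y_k)$. Therefore $|\mathcal B_k|\le(2e(1+m/R))^R$. Writing $z=\log(2+n/y_k)$, we have $m/R\le Ce^{2z}/c_2$ and $z\ge\log2$. It follows that
$$\log|\mathcal B_k|\le Cc_2\log(C/c_2)\,y_k\le c_1y_k/2,$$
provided $c_2$ is small enough.

Now condition on the column order, the internal randomness and $A^{(k)}$. This fixes $\mathcal B_k$ and the first $n-k$ columns of $A$. The remaining columns of $A$ are still standard Gaussian. By Lemma 3(a) and a union bound, except with probability $e^{-c_1y_k/2}$, the matrix $M(\mathbf x)$ passes step $k$ for every $\mathbf x\in\mathcal B_k$.

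Markov's inequality gives
$$\mathbb P\left(\|\mathcal A(A)-\mathcal A(A^{(k)})\|^2>\rho(y_k)\right)\le\frac{Lk}{\rho(y_k)}\le\frac{CL\log n}{\sqrt{\bar sk}}.$$
The steps decrease geometrically. The total probability of all exceptional events is thus at most
$$\frac{CL\log n}{s}+ne^{-c_1s^2/2}\le\frac{C'L\log n}s.$$

Suppose none of them occurs, and let $\|\mathbf x-\mathcal A(A)\|^2\le\rho(s^2)$. Since $\rho$ is increasing, the triangle inequality places $\mathbf x$ in every $\mathcal B_k$. So $M(\mathbf x)$ passes all steps, and Lemma 3(b) applies. ∎

In particular, an $O(1)$-stable algorithm that outputs a design has $\Phi_p/\Lambda_p(r+\log n)$ bounded in probability. At the other end of the range of $s$, we obtain the following.

**Corollary 2.** In the same model, let $r=o(\sqrt n)$ and fix $\delta>0$. There is an $\eta>0$ with the following property. If $\mathcal A$ is a polynomial map of degree $o(\sqrt n/\log n)$ with $\mathbb E\|\mathcal A(A)\|^2=O(n)$, then w.h.p. every design within squared distance $\eta n$ of $\mathcal A(A)$ has efficiency below $\delta$.

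*Proof.* Apply Lemma 7(a) and Theorem 3 with $s=\delta'\sqrt n$. By Theorem 1, the efficiency is w.h.p. at most $C(2\delta')^{2-1/p}$. This is below $\delta$ for a sufficiently small constant $\delta'$. ∎

### 4.3 An algorithm that attains the threshold

The term $\log n$ in both barriers cannot be lowered.

**Theorem 4.** In the Gaussian model of Section 2, there is a greedy, 1-stable algorithm that uses polynomially many arithmetic operations and, for each fixed $p\in(1/2,\infty]$, achieves w.h.p.
$$\Phi_p(\mathbf x)\ge c\Lambda_p(r+\log n).$$

*Proof.* If $r\ge\log n$, take the first $N$ experiments and apply Lemma 1(b). Otherwise, let $k=\lfloor(\log n)/100\rfloor$ and examine the rows in index order, as follows.

1. Accept the first $n-k$ rows. Compute an orthonormal basis $\mathbf e_1,\dots,\mathbf e_k$ of the orthogonal complement of their span.
2. Split the next $m-N+k$ rows into $k$ batches of almost equal size. In batch $l$, accept the first row with $\langle\mathbf v_i,\mathbf e_l\rangle\ge\sqrt{\log n}$, or the last row if there is none.
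3. Accept the last $r$ rows.

The algorithm is greedy. Any two outputs differ in at most $2k\le\log n$ coordinates, so it is 1-stable.

Each row meets its threshold with probability at least $n^{-2/3}$, and each batch has at least $cn/\log n$ rows. So w.h.p. every batch contains such a row. In a suitable orthonormal basis, the $n$ rows accepted in the first two stages form a matrix
$$M=\begin{pmatrix}B&0\\Y_1&Y_2\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}B^{-1}&0\\-Y_2^{-1}Y_1B^{-1}&Y_2^{-1}\end{pmatrix},$$
where the diagonal entries of $Y_2\in\mathbb R^{k\times k}$ are at least $\sqrt{\log n}\ge10\sqrt k$.

The choice in batch $l$ depends only on the coordinates along $\mathbf e_l$. Hence the entries of $Y_1$ and the off-diagonal entries of $Y_2$ are independent standard Gaussians, independent of $B$. Removing the diagonal of a matrix at most doubles its norm. By (G2), the off-diagonal part of $Y_2$ thus has norm at most $6\sqrt k$ w.h.p., and so $\|Y_2^{-1}\|\le1/\sqrt k$.

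The matrix $B$ has the singular values of a standard Gaussian $n\times(n-k)$ matrix. Let $\|\cdot\|_q$ denote the Schatten $q$-norm. By (1), w.h.p.
$$\|B^{-1}\|_q\le C\sqrt n\,k^{1/q-1}\qquad\text{for }q\in\{2,2p,\infty\}.$$
By (G2), w.h.p.
$$\|Y_1B^{-1}\|\le\|B^{-1}\|_F+2\sqrt k\,\|B^{-1}\|\le C\sqrt{n/k}.$$
The lower block row of $M^{-1}$ therefore has rank $k$ and norm at most $C\sqrt n/k$. The triangle inequality gives $\|M^{-1}\|_{2p}\le C\sqrt n\,k^{1/(2p)-1}$. Consequently,
$$\Phi_p(\mathbf x)\ge n^{1/p}\|M^{-1}\|_{2p}^{-2}\ge c\Lambda_p(k).$$
Since $r<\log n$, this is the claimed bound. ∎

**Remark.** The gap disappears for $0<p<1/2$. For the first $n$ experiments, (G3) gives $\lambda_1(X)\ge1/(n\log^2n)$ w.h.p. Together with (1), this yields
$$\operatorname{Tr}X^{-p}\le(\log n)(n\log^2n)^p+\sum_{i\le n}(4e^2n/i^2)^p\le Cn^{1-p}.$$
Thus $\Phi_p\ge cn$. The D-criterion $\det(X)^{1/n}$ is at least $\Phi_{1/4}$, so it is also at least $cn$. All these criteria are at most $\operatorname{Tr}(X)/n\le Cn$ on every design. A blindly chosen design therefore has constant efficiency for them.

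Table 1 summarizes the results for saturated designs.

| | A-criterion $\Phi_1$ | E-criterion $\Phi_\infty$ |
|---|---|---|
| Continuous relaxation | $\Theta(n)$ | $\Theta(n)$ |
| Optimal design | $\Theta(\sqrt n)$ | $2h(\alpha)+o(1)$ |
| Best greedy or $O(1)$-stable algorithm | $\Theta(\log n)$ | $\Theta(\log^2n/n)$ |

*Table 1: Values in probability for Gaussian data with $N=n$ and $m/n\to\alpha>1$. Larger is better.*

The last column bears on the question of Lau et al. (2024). On these instances the integrality gap has order $n$, while greedy and $O(1)$-stable algorithms remain a factor of order $n^2/\log^2n$ from the relaxation. This does not determine the worst-case integrality gap.

## 5 Conclusion

For Gaussian data with $m$ proportional to $n$ and for $p>1/2$, optimal selection is worth about $\sqrt n$ additional experiments. Greedy or $O(1)$-stable selection is worth only about $\log n$. For nearly saturated designs, an exact mixed-integer method therefore returns a design that is better than these heuristics by a power of $n$. No such effect occurs for the D-criterion or for $p<1/2$.

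The results are asymptotic, and we have not optimized the constants. They give no running-time bound for branch-and-bound. A barrier for low-degree polynomials also need not extend to all efficient algorithms, as Mao (2026) shows for testing problems. We leave the general statement open.

**Conjecture 1.** For Gaussian data with $N=n$ and $m/n\to\alpha>1$, and for fixed $\delta>0$, no polynomial-time algorithm finds a design with $\Phi_1\ge n^\delta$ with probability bounded away from zero.
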